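# Safe Switching with One Gain per Epoch: Freezing the Gain Can Square the Dwell Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Recent algorithms for safe switching among LQR modes hold the feedback gain fixed between switches, and so do their regret benchmarks. We determine how much this restriction can lose. An epoch is called safe if its noise-free dynamics shrink the squared Euclidean norm of every initial state by a given factor $\alpha\in(0,1)$. Suppose that time-varying gains achieve this in $h$ steps with closed-loop matrices of norm at most a constant $\vartheta>1$. Then some fixed gain, of unrestricted size, achieves it in $O(h^2)$ steps. Our main result is a matching lower bound: on an open set of single-input plants, three small stabilizing gains applied in turn are safe in $h$ steps, while every fixed gain needs $\Omega(h^2)$. In terms of the overshoot $\Gamma$ of the time-varying design, the worst case is asymptotically $2h\ln\Gamma/\ln(1/\alpha)$ for every $h\ge2$. For fixed $\alpha$, the worst-case factor lost in cost is $\Theta(q)$, where $q$ is the largest normalized optimal average cost of a mode. The lower bounds hold even when the dynamics and the mode sequence are known.

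## I. Introduction

Switching among stable closed loops can make the state grow, and the usual remedy is to stay in each mode for a minimum dwell time [3]. Chekan and Langbort [1] turned this into a learning problem. An outside agent names the next mode, and the controller chooses its gains and the switching time. It must contract the state over every epoch and keep its quadratic cost low.

Their starting point, Program 0, allows a different gain at every step. They then restrict it to one gain per epoch (Program 1) and take as benchmark the Riccati gain with a Lyapunov dwell time (Program 3). They bound the gap between Programs 1 and 3, but not the loss from fixing the gain. The later treatment by Chekan, Etesami and Langbort [2] keeps the same restriction. Its regret bound is therefore also relative to a fixed-gain policy.

This paper measures that loss. Safety means contraction of the squared norm by $\alpha\in(0,1)$ from every initial state, which is what the dwell times in [1] certify. The contributions are the following.

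- **Dwell time with bounded closed loops.** If a safe gain schedule of length $h$ has closed-loop matrices of norm at most $\vartheta>1$, the best fixed gain needs $\Theta(h^2)$ steps in the worst case. The leading constants in our two bounds differ by a factor of three. The lower bound covers gains of any size and holds on an open set of plants, so it includes controllable ones.
- **Dwell time in terms of overshoot.** For each $h\ge2$ and large overshoot $\Gamma$, the worst case is $2h\ln\Gamma/\ln(1/\alpha)+O(\ln\ln\Gamma)$. Five states and one input suffice to attain it.
- **Cost.** For fixed $\alpha$, the Riccati gain with its shortest safe duration is within a factor $O(q)$ of the best safe schedules. A four-state example forces every safe fixed-gain policy to lose a factor $\Omega(q)$.

Classical results suggest that nothing should be lost. At $\alpha=0$ there is no gap in time: if every state can be steered to zero in $h$ steps, a constant gain does so [4], [5]. Nor does time variation improve the best asymptotic decay rate under state feedback, or optimal disturbance rejection in the settings of [6], [7].

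The familiar benefits of periodic control concern robustness margins [6] and memoryless output feedback [8]. Here the plant is known and the whole state is measured. Peaking results [9] show that a fast closed loop can be forced to have a large transient at some time. We need a large transient at every time in a long interval, because the controller chooses when to switch. We know of no earlier bound of this kind that separates fixed from time-varying state feedback.

On the technical side, the upper bound on dwell time uses the exponential weighting of Anderson and Moore [10]. The example is built from weighted shifts, a standard source of transient growth [11]. The new step is to show that a safe fixed gain would make $\lambda^\tau I-W(\lambda)$ nearly rank one around a circle, for a $3\times3$ matrix polynomial $W$ of low degree. An identity for the adjugate rules this out.

**Paper Structure.** Section II states the problem. Section III converts a schedule into a fixed gain, and Section IV constructs the hard plant. Section V gives the dwell-time and cost bounds. All proofs are in the Appendix.

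**Notations.** We write $\|\cdot\|$ for the Euclidean and spectral norms and $\|\cdot\|_F$ for the Frobenius norm. Singular values are $\sigma_1\ge\sigma_2\ge\cdots$. The smallest eigenvalue is $\underline\lambda$, the adjugate is $\operatorname{adj}$, and $e_j$ is the $j$th coordinate vector.

## II. Problem Statement and Formulation

In mode $i$ the dynamics and stage cost are
$$x_{t+1}=A^{(i)}x_t+B^{(i)}u_t+\omega_{t+1},\qquad x_t^\top Q^{(i)}x_t+u_t^\top R^{(i)}u_t .$$
Every mode is stabilizable, and $Q^{(i)},R^{(i)}\succ0$. The vectors $x_0,\omega_1,\omega_2,\dots$ are independent and $\mathcal N(0,I)$. The system follows a prescribed sequence $\mathcal I=(i_0,\dots,i_{n-1})$ and spends one epoch in each listed mode. We drop the mode index when only one plant is involved.

A *schedule* of length $h$ is a list of gains $K_0,\dots,K_{h-1}$, applied as $u_t=K_tx_t$. Its transition matrices and *overshoot* are
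$$\Phi_0=I,\qquad \Phi_{t+1}=(A+BK_t)\Phi_t,\qquad \Gamma=\max_{t<h}\|\Phi_t\|.$$

**Definition 1.** Fix $\alpha\in(0,1)$. A schedule is *safe* if, for some finite $\beta$,
$$\mathbb E\big[\|x_h\|^2\mid x_0=x\big]\le\alpha\|x\|^2+\beta\qquad\text{for every }x.$$
A pair $(K,\tau)$ is safe if the schedule that repeats $K$ for $\tau$ steps is safe.

The left side is $\|\Phi_hx\|^2$ plus a constant, so safety is equivalent to $\|\Phi_h\|^2\le\alpha$. This is the growth condition of [1, Definition 1], required from every state at the start of the epoch. Since $\beta$ is free, our lower bounds hold whatever value is prescribed for it.

The dwell times of [1] guarantee this property. They rest on an inequality $L^\top PL\preceq(1-\eta)P$ for $L=A+BK$, which gives $\|L^\tau\|^2\le\|P\|\|P^{-1}\|(1-\eta)^\tau$. A gain that is safe only for the particular state observed at the switch falls outside Definition 1 and outside our results.

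**Definition 2.** The *fixed-gain dwell time* of a plant is
$$\tau_{\rm fix}(A,B)=\min\{\tau\ge1:\ \|(A+BK)^\tau\|^2\le\alpha\ \text{ for some }K\}.$$

This definition is generous to the fixed gain. Its size is unrestricted, and it need only be safe at one instant of its own choosing.

A *fixed-gain policy* selects a pair $(K,\tau)$ at the start of each epoch. It may use past data, the true model, the whole of $\mathcal I$ and randomization. It may also add independent zero-mean probing noise to the input. It is safe if the selected pairs are almost surely safe.

Let $\mathcal C_0(\mathcal I)$ be the infimum of the expected total cost over deterministic choices of one safe schedule per epoch. This is Program 0 of [1] under Definition 1, with unrestricted gains. That program asks each gain to be stabilizing, and every schedule constructed in our examples meets this requirement.

Finally, let $P^{(i)}$ solve the discrete algebraic Riccati equation (DARE) of mode $i$, and put
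$$J_i=\operatorname{tr}P^{(i)},\qquad q=\max_i\frac{J_i}{\underline\lambda(Q^{(i)})}.$$
The number $q$ plays the role of $\kappa_*^2/2$ in [1].

## III. From a Schedule to a Fixed Gain

Repeating a safe schedule gives exponential decay. A Riccati gain can nearly match its rate, at the price of a prefactor governed by the overshoot.

**Theorem 1.** Suppose $(A,B)$ has a safe schedule of length $h$ and overshoot $\Gamma$. For $Q,R\succ0$ and $\varepsilon\in(0,1)$, set
$$r=\alpha^{(1-\varepsilon)/(2h)},\qquad \chi=\max_t\frac{\|Q+K_t^\top RK_t\|}{\underline\lambda(Q)}.$$
Let $K$ be the DARE gain for $(A/r,B/r,Q,R)$. Then $(K,\tau)$ is safe for $(A,B)$ whenever
$$\tau\ \ge\ \frac{h}{(1-\varepsilon)\ln(1/\alpha)}\,\ln\frac{\chi h\Gamma^2}{\alpha^2(1-\alpha^\varepsilon)} .\tag{1}$$

When only the dwell time matters, we take $Q=I$ and $R$ small enough that $\chi\le2$. The gain in Theorem 1 may be much larger than those of the schedule.

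## IV. A Plant That No Fixed Gain Contracts Quickly

### A. Overview

The input travels down a line of three amplifiers and is attenuated between them. A slowly decaying oscillator bank adds a signal at each of the two junctions. One input sample can be chosen to vanish in any one amplifier, but generally not in all three.

A schedule knows which amplifier each sample will occupy at the switching time, so it can empty the whole line at that moment. We will show that a fixed gain must wait until the oscillators have decayed by about the gain of one amplifier.

### B. Main Steps of the Construction

Fix $\vartheta>1$ and $h\ge6$, and define
$$\ell=\lfloor h/3\rfloor,\quad \theta=\vartheta^{1-1/h},\quad G=\theta^{\ell-1},\quad c=\tfrac12\min\{1,\theta-1\},\quad \rho=\alpha^{1/(2h-1)},$$
$$\bar\tau=h+\Big\lceil\frac{\ln G}{\ln(1/\rho)}\Big\rceil,\qquad N=16\bar\tau^2,\qquad \tau_0=\frac{\ln\big(cG/(16\bar\tau)\big)}{\ln(1/\rho)} .\tag{2}$$
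Note that $\tau_0<\bar\tau$. Let $S$ be the cyclic shift on $\mathbb R^N$.

The state is $x=(z,y)$, of dimension $d=3\ell+2N$. Here $z=(z_{i,j})$ with $1\le i\le3$ and $1\le j\le\ell$, and $y=(y_1,y_2)\in\mathbb R^N\times\mathbb R^N$. The single-input plant $(A_\circ,B_\circ)$ is
$$\begin{aligned}
z_{1,1}^+&=u,\\
z_{i,j+1}^+&=\theta z_{i,j} &&(i=1,2,3;\ j<\ell),\\
z_{i+1,1}^+&=G^{-1}z_{i,\ell}+v_i,\qquad v_i=c\,e_1^\top y_i &&(i=1,2),\\
y_i^+&=\rho Sy_i &&(i=1,2).
\end{aligned}\tag{3}$$

The schedule is
$$u_t=\begin{cases}
-c\,e_1^\top(\rho S)^{\ell}y_1(t)-c\,e_1^\top(\rho S)^{2\ell}y_2(t), & 0\le t<h-2\ell,\\
-c\,e_1^\top(\rho S)^{\ell}y_1(t), & h-2\ell\le t<h-\ell,\\
0,& h-\ell\le t<h.
\end{cases}\tag{4}$$
It uses three gains, each of norm at most $\sqrt2c<1$.

**Lemma 1.** The following hold for every $(A,B)$ in some neighborhood of $(A_\circ,B_\circ)$.

(a) Schedule (4) is safe and has overshoot less than $5\sqrt\ell\,G$.

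(b) Each $A+BK_t$ has spectral radius less than $1$ and norm less than $\vartheta$.

(c) No schedule of length less than $h$ is safe.

## V. Analysis and Guarantees

### A. Dwell-Time Analysis

The key estimate bounds the closed-loop powers from below at every time in a long interval. It is stated for limits so that it also covers nearby plants and gains that tend to infinity.

**Proposition 1.** Let $2\ell\le\tau\le\bar\tau$. Suppose that $(A_p,B_p)\to(A_\circ,B_\circ)$ and $(A_p+B_pK_p)^\tau\to T$ for some gains $K_p$. Then
$$\|T\|\ \ge\ \frac{cG}{16\bar\tau}\,\rho^\tau=\rho^{\tau-\tau_0}.$$

**Theorem 2 (Quadratic law).** Fix $\alpha\in(0,1)$ and $\vartheta>1$, and let
$$D(h)=\frac{h^2\ln\vartheta}{\ln(1/\alpha)} .$$

(a) If a plant has a safe schedule of length $h\ge2$ with $\|A+BK_t\|\le\vartheta$ for all $t$, then
$$\tau_{\rm fix}\le 2D(h)+O(h\ln h).$$

(b) For every $h\ge6$ there is a nonempty open set $\mathcal U$ of single-input plants of dimension $O(h^4)$, with $\|A\|<\vartheta$ and $\|B\|<2$, on which Lemma 1 holds and
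$$\tau_{\rm fix}=\tfrac23D(h)+O(h\ln h).$$

The implied constants depend only on $\alpha$ and $\vartheta$.

Almost every plant in $\mathcal U$ is controllable. If all modes lie in $\mathcal U$, schedule (4) completes $n$ epochs in $nh$ steps without identifying the plant any further. Every safe fixed-gain policy takes $\Omega(nh^2)$ steps, however well it learns.

Requiring safety only on average over a random choice of gain and duration does not remove the gap.

**Corollary 1.** On $(A_\circ,B_\circ)$, let $(K,\tau)$ be random and put $T=(A_\circ+B_\circ K)^\tau$. If $\mathbb E[T^\top T]\preceq\alpha I$, then $\mathbb E\tau=\Omega(h^2)$ as $h\to\infty$.

The plants in $\mathcal U$ amplify some initial states, and the noise, by a factor exponential in $h$. Theorem 1 shows that exponential overshoot is necessary for a quadratic gap. The next result shows that the dependence on overshoot in (1) is sharp for every schedule length other than $h=1$, where a schedule is already a fixed gain.

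**Theorem 3 (Overshoot law).** Fix $\alpha\in(0,1)$ and $h\ge2$. Among plants with a safe schedule of length $h$ and overshoot at most $\Gamma$, the largest value of $\tau_{\rm fix}$ is
$$\frac{2h\ln\Gamma}{\ln(1/\alpha)}+O(\ln\ln\Gamma)\qquad(\Gamma\to\infty).$$
The lower bound is attained with five states and one input. The implied constant depends only on $\alpha$ and $h$.

### B. Cost and Regret Analysis

**Theorem 4 (Cost of a fixed gain).**

(a) In each mode, apply the DARE gain for its shortest safe duration. For every sequence $\mathcal I$, the expected cost is at most
$$\frac{q}{\alpha(1-\alpha)^2}\,\mathcal C_0(\mathcal I).$$

(b) For every $g\ge2$ there are two modes with four states, one input, $Q=I$, $R=1$ and $g^2\le q\le6g^2$ that have the following property. For $\mathcal I=(1,2,1,2,\dots)$ of even length $n$,
$$\mathcal C_0(\mathcal I)\le7g^2n,$$
while every safe fixed-gain policy has expected cost at least $g^4n/4$. The ratio is at least $q/168$.

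For large $q$, the regret of a safe fixed-gain algorithm against Program 0 is therefore $\Omega(q^2n)$ in the worst case. This holds whatever its regret against a fixed-gain benchmark. If each selected pair is safe only with probability $1-\delta$, the lower bound in (b) becomes $(1-\delta)g^4(n-2)/4$.

## VI. Conclusion

When safety is required from every initial state, one gain per epoch is a substantial restriction. With bounded closed-loop matrices it can square the dwell time. In general it can multiply the cost by a factor of order $q$. Both orders are tight for fixed $\alpha$, and better estimation cannot recover either loss. We have not determined the worst-case coefficient of $D(h)$, which lies between $2/3$ and $2$, or the smallest dimension in which the quadratic gap occurs.

## Appendix: Further Analysis

We use one standard LQR fact [12]. Let $Q,R\succ0$, and suppose every initial state admits an input with finite noise-free infinite-horizon cost. Then the optimal cost is $x^\top Px$, where $P$ solves the DARE. It is attained by a stabilizing gain $K$, and
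$$P=Q+K^\top RK+(A+BK)^\top P(A+BK).\tag{5}$$

### A. Proofs of Sections III and IV

**Proof of Theorem 1.** Repeat the schedule periodically without noise. For $j\ge0$ and $0\le t<h$,
$$\|x_{jh+t}\|^2\le\Gamma^2\alpha^j\|x_0\|^2,\qquad r^{-2(jh+t)}\le\alpha^{-(1-\varepsilon)j-1}.$$
The sequence $(r^{-t}x_t,r^{-t}u_t)$ is a trajectory of $(A/r,B/r)$. Summing its stage costs shows that the DARE solution $P$ of that plant exists and satisfies
$$\frac{\|P\|}{\underline\lambda(Q)}\le\frac{\chi h\Gamma^2}{\alpha(1-\alpha^\varepsilon)} .$$
With $L=A+BK$, equation (5) gives $L^\top PL\preceq r^2P$ and $P\succeq Q$. Hence $\|L^\tau\|^2\le r^{2\tau}\|P\|/\underline\lambda(Q)$, which is at most $\alpha$ under (1). ∎

**Proof of Lemma 1.** Each claim follows by continuity from a strict inequality at $(A_\circ,B_\circ)$.

(a) Without noise, (3) gives, for $t\ge0$,
$$\begin{aligned}
z_{1,1}(t+1)&=u_t,\\
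z_{2,1}(t+\ell+1)&=u_t+v_1(t+\ell),\\
z_{3,1}(t+2\ell+1)&=u_t+v_1(t+\ell)+v_2(t+2\ell).
\end{aligned}$$
The coordinate $z_{i,j}(h)$ is $\theta^{j-1}$ times the $i$th expression at $t=h-j-(i-1)\ell\ge0$. Since $v_i(t+s)=c\,e_1^\top(\rho S)^sy_i(t)$, schedule (4) makes that expression zero. Thus $z(h)=0$ and $\|\Phi_h\|^2=\rho^{2h}<\alpha$.

For the overshoot, split the initial state. From $(z,0)$ the input is zero, and $z$ evolves by a weighted shift whose powers have norm at most $G$. From $(0,y)$ with $\|y\|=1$, every $|z_{i,j}(t)|$ is at most $2\sqrt2cG\le\sqrt2G$. Hence $\Gamma\le G+\sqrt{6\ell G^2+1}\le4\sqrt\ell\,G$.

(b) The gains read only $y$. Each closed-loop matrix is therefore block triangular, with a nilpotent $z$-block and spectral radius $\rho$.

After permuting rows and columns separately, it is also a direct sum of two maps. The first sends $z_{i,j}$ to $z_{i,j+1}^+$ for $j<\ell$ and has norm $\theta$. The second sends $(z_{1,\ell},z_{2,\ell},z_{3,\ell},y)$ to
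$$(0,\ z_{1,\ell}/G,\ z_{2,\ell}/G,\ y^+)+(u,\ v_1,\ v_2,\ 0),$$
and has norm at most $1+\sqrt3c\le\theta$. Finally, $\theta<\vartheta$.

(c) For any schedule on any single-input plant,
$$\Phi_t-A^t=\sum_{s<t}A^{t-1-s}BK_s\Phi_s\quad\text{has rank at most }t.\tag{6}$$
Therefore $\|\Phi_t\|\ge\sigma_{t+1}(A^t)$. On the $2N$-dimensional space $\{z=0\}$ we have $\|A_\circ^tx\|\ge\rho^t\|x\|$. For $t<h$ this gives $\sigma_{t+1}(A_\circ^t)^2\ge\rho^{2h-2}>\alpha$. ∎

### B. A Lemma on Matrix Polynomials

Let $\Lambda=\{\lambda\in\mathbb C:\lambda^N=\rho^N\}$, the spectrum of $\rho S$.

**Lemma 2.** Let $W$ be a $3\times3$ matrix polynomial of degree less than $\ell$. Let $\tau\ge2\ell$ and $N\ge16\tau^2$. If
$$\sigma_2\big(\lambda^\tau I-W(\lambda)\big)\le\epsilon\tag{7}$$
for all but at most $5\tau/2$ points of $\Lambda$, then $\epsilon\ge\rho^\tau/2$.

*Proof.* Write $F(\lambda)=\lambda^\tau I-W(\lambda)$, and let $\langle\cdot\rangle$ denote the average over $\Lambda$. The monomials $1,\lambda,\dots,\lambda^{2\tau}$ are orthogonal for this average. For $3\times3$ matrices,
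$$\operatorname{adj}F=\lambda^{2\tau}I+\lambda^\tau\big(W-(\operatorname{tr}W)I\big)+\operatorname{adj}W .$$
The exponents in the three terms lie in the disjoint sets $\{2\tau\}$, $[\tau,\tau+\ell-1]$ and $[0,2\ell-2]$. Also
$$\|W-(\operatorname{tr}W)I\|_F^2=\|W\|_F^2+|\operatorname{tr}W|^2.$$
Orthogonality now gives
$$\langle\|\operatorname{adj}F\|_F^2\rangle\ \ge\ \rho^{2\tau}\big(3\rho^{2\tau}+\langle\|W\|_F^2\rangle\big)=\rho^{2\tau}\langle\|F\|_F^2\rangle>0.\tag{8}$$

By Cauchy–Schwarz, $\|\operatorname{adj}F(\lambda)\|_F^2$ is at most $2\tau+1$ times its average at every point of $\Lambda$. Since $(5\tau/2)(2\tau+1)\le N/2$, the exceptional points contribute at most half of that average. At every other point,
$$\|\operatorname{adj}F\|_F^2=\sigma_1^2\sigma_2^2+\sigma_1^2\sigma_3^2+\sigma_2^2\sigma_3^2\le2\epsilon^2\|F\|_F^2 ,$$
where the $\sigma_j$ are the singular values of $F$. Thus $\langle\|\operatorname{adj}F\|_F^2\rangle\le4\epsilon^2\langle\|F\|_F^2\rangle$. Comparing with (8) finishes the proof. ∎

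### C. Proof of Proposition 1

We work over $\mathbb C$. For a state $x$, let $\eta(x)=(z_{1,\ell},z_{2,\ell},z_{3,\ell})$ be the amplifier outputs.

*Step 1: steady states.* For $\lambda\in\Lambda$, let $\mathcal V_\lambda$ be the space of states $x$ with $A_\circ x+B_\circ u=\lambda x$ for some scalar $u$. Writing $\eta=\eta(x)$, equations (3) say exactly that
$$z_{i,j}=(\lambda/\theta)^{\ell-j}\eta_i,\qquad \rho Sy_i=\lambda y_i,\qquad c\,e_1^\top y_i=\frac{\lambda^\ell\eta_{i+1}-\eta_i}{G},\tag{9}$$
and that $u=u(x):=\lambda z_{1,1}$.

An eigenvector of $S$ for a given eigenvalue is determined by its first entry, and all its entries have the same modulus. Hence $\eta:\mathcal V_\lambda\to\mathbb C^3$ is bijective, and $\|y\|\le2\sqrt N\|\eta\|/(cG)$ on $\mathcal V_\lambda$.

Define $W(\lambda)\eta$ to be the amplifier outputs of $T(z,0)$, with $z$ given by (9). Then $W$ is a matrix polynomial of degree less than $\ell$, and
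$$\|\eta(Tx)-W(\lambda)\eta(x)\|\le\epsilon\|\eta(x)\|\quad(x\in\mathcal V_\lambda),\qquad \epsilon:=\frac{8\bar\tau\|T\|}{cG}.\tag{10}$$

The vectors of $\mathcal V_\lambda$ with $y=0$ are the multiples of the vector $x^0_\lambda$ with outputs $(\lambda^{2\ell},\lambda^\ell,1)$. Up to nonzero constant factors, its $z$-coordinates are $1,\lambda,\dots,\lambda^{3\ell-1}$ in some order, and $u(x^0_\lambda)$ is $\lambda^{3\ell}$.

*Step 2: an invariant subspace.* Put $L_p=A_p+B_pK_p$. Let $\psi_p$ be the linear form $(x,u)\mapsto K_px-u$, scaled to unit norm. Passing to a subsequence, assume $\psi_p\to\psi\ne0$. Define
$$\mathcal E_\lambda=\{x\in\mathcal V_\lambda:\ \psi(x,u(x))=0\},$$
so that $\dim\mathcal E_\lambda\ge2$. We claim that $T\mathcal E_\lambda\subseteq\mathcal E_\lambda$.

Take $x\in\mathcal E_\lambda$. Projecting $(x,u(x))$ orthogonally onto $\ker\psi_p$ gives points $(x_p,K_px_p)\to(x,u(x))$. Hence $(L_p-\lambda I)x_p\to0$. Put $x_p'=L_p^\tau x_p$. Then $x'_p\to Tx$ and
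$$(A_p-\lambda I)x_p'+B_pK_px_p'=L_p^\tau(L_p-\lambda I)x_p\to0 .$$
Since $B_p\to B_\circ\neq0$, the scalars $K_px'_p$ converge to some $u'$, and $A_\circ Tx+B_\circ u'=\lambda Tx$. Moreover $\psi(Tx,u')=\lim\psi_p(x'_p,K_px'_p)=0$. This proves the claim.

*Step 3: few frequencies are altered.* By (6) and passage to the limit, $T-A_\circ^\tau$ has rank at most $\tau$. For $x\in\mathcal E_\lambda$, the $y$-part of $Tx-\lambda^\tau x$ equals that of $(T-A_\circ^\tau)x$. It therefore lies in one fixed space of dimension at most $\tau$.

By Step 2, it also lies in the $\lambda$-eigenspace of $\rho S\oplus\rho S$. Eigenvectors for distinct eigenvalues are independent, so it can be nonzero for at most $\tau$ values of $\lambda$. Call the other values *good*. For good $\lambda$,
$$Tx-\lambda^\tau x\in\mathcal E_\lambda\cap\mathbb Cx^0_\lambda\qquad(x\in\mathcal E_\lambda).\tag{11}$$

*Step 4: two cases.* Suppose first that $\psi$ has a nonzero coefficient on $z$ or $u$. Then $\psi(x^0_\lambda,u(x^0_\lambda))$ is a nonzero polynomial in $\lambda$ of degree at most $3\ell$. For good $\lambda$ other than its roots, $x^0_\lambda\notin\mathcal E_\lambda$, so (11) gives $Tx=\lambda^\tau x$ on $\mathcal E_\lambda$. By (10), $\lambda^\tau I-W(\lambda)$ has norm at most $\epsilon$ on a subspace of dimension at least two. This is (7).

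Suppose instead that $\psi$ depends only on $y$. Then $x^0_\lambda\in\mathcal E_\lambda$, and (11) makes it an eigenvector of $T$ for every good $\lambda$. There are more than $3\ell$ good values. Any $3\ell$ of these vectors form a basis of $\{y=0\}$, by the Vandermonde determinant.

Any further one has all its coefficients nonzero in that basis, so all the eigenvalues coincide. Thus $T=\mu I$ on $\{y=0\}$ for some $\mu$, and $W\equiv\mu I$. For good $\lambda$, choose $x\in\mathcal E_\lambda$ such that $\eta(x)$ is a unit vector orthogonal to $\eta(x^0_\lambda)$. Then (11) gives $\eta(x)^*\eta(Tx)=\lambda^\tau$, and (10) gives $|\lambda^\tau-\mu|\le\epsilon$. Again (7) holds.

In both cases (7) fails for at most $\tau+3\ell\le5\tau/2$ points. Lemma 2 yields $\epsilon\ge\rho^\tau/2$, which is the stated bound. ∎

### D. Dwell-Time Bounds

**Proof of Theorem 2.** For (a), apply (1) with $\Gamma\le\vartheta^{h-1}$, $\chi\le2$ and $\varepsilon=1/h$.

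For (b), suppose that every neighborhood of $(A_\circ,B_\circ)$ contains a plant with $\tau_{\rm fix}\le\tau_0$. Then there are plants converging to $(A_\circ,B_\circ)$ with safe pairs $(K_p,\tau)$ of one common duration. By Lemma 1(c), $h\le\tau\le\tau_0$. Their closed-loop powers are bounded, so a subsequence converges to some $T$ with $\|T\|\le\sqrt\alpha<1$. Proposition 1 gives $\|T\|\ge1$, a contradiction.

Hence $\tau_{\rm fix}>\tau_0$ on an open neighborhood $\mathcal U$. Shrink it so that Lemma 1 holds and $\|B\|<2$. The zero gain occurs in (4), so $\|A\|<\vartheta$.

From (2), we have $\bar\tau=O(h^2)$, $d=O(h^4)$ and $\ln G=\frac h3\ln\vartheta+O(1)$. Thus
$$\tau_0=\frac{2h-1}{\ln(1/\alpha)}\Big(\frac h3\ln\vartheta-O(\ln h)\Big)=\tfrac23D(h)-O(h\ln h).$$
The matching upper bound on $\mathcal U$ is (1) with $\Gamma<5\sqrt\ell\,G$, $\chi\le2$ and $\varepsilon=1/h$. ∎

**Proof of Corollary 1.** Testing the hypothesis on a unit vector $(0,y)$ gives $\mathbb E\rho^{2\tau}\le\alpha$. For $h\ge6$ we have $\rho^{4\ell}\ge\alpha^{3/4}$, so $\mathbb P(\tau<2\ell)\le\alpha^{1/4}$.

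Taking traces gives $\mathbb E\|T\|^2\le\alpha d$. On the event $2\ell\le\tau\le\tau_0/2$, Proposition 1 applied to a constant sequence gives $\|T\|^2\ge\rho^{-\tau_0}$. This is exponential in $h$, while $d$ is polynomial, so the event has probability $o(1)$. Hence $\mathbb E\tau\ge(1-\alpha^{1/4}-o(1))\tau_0/2$. ∎

**Proof of Theorem 3.** The upper bound is (1) with $\chi\le2$ and $\varepsilon=1/\ln\Gamma$.

For the lower bound, put $g=\Gamma/3$, $\delta=1/\ln g$ and $\lambda_j=\alpha^{1/(2h)}e^{-2(j-1)\delta}$ for $j=1,2,3$. Consider the five scalar equations
$$z_1^+=u,\qquad z_2^+=z_1+g(y_1+y_2+y_3),\qquad y_j^+=\lambda_jy_j .$$
Apply $u=-g\sum_j\lambda_jy_j$ at time $h-2$ and zero otherwise. Then $z(h)=0$ and $\|\Phi_h\|^2=\alpha$. From a unit initial state, $z_1(t)^2\le3g^2$ and $z_2(t)^2\le4g^2$ for $t<h$. The overshoot is therefore at most $3g=\Gamma$.

Let $(K,\tau)$ be safe, and let $Z=\begin{pmatrix}k_1&k_2\\1&0\end{pmatrix}$ be the $z$-block of $L=A+BK$. Its eigenvalues satisfy $|\mu_2|\le|\mu_1|<1$. Hence $|k_1|<2$, $|k_2|<1$ and $\|Z\|<3$.

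The three open intervals of radius $\delta$ around the points $\ln\lambda_j$ are disjoint. Choose $\lambda=\lambda_j$ whose interval contains neither $\ln|\mu_1|$ nor $\ln|\mu_2|$. Then $L$ has an eigenvector $(z,e_j)$ with eigenvalue $\lambda$. The equation $\lambda z_2=z_1+g$ gives $\|z\|\ge g/\sqrt2$.

Let $F=\lambda^\tau I-Z^\tau$. The vector $Fz$ is the $z$-part of $L^\tau(0,e_j)$, so $\|Fz\|\le1$. Put $m=\max\{\lambda,|\mu_1|\}$. The choice of $\lambda$ and the Schur form of $Z$ give
$$|\det F|\ge(1-e^{-\delta})^2m^\tau\lambda^\tau,\qquad \|F\|\le2m^\tau+3\tau m^{\tau-1}\le5\tau m^\tau/\lambda .$$
Since $\sigma_2(F)=|\det F|/\|F\|$, we obtain
$$g\,\lambda^{\tau+1}(1-e^{-\delta})^2\le5\sqrt2\,\tau .$$
If $\tau\le2h\ln g/\ln(1/\alpha)$, then $\tau\delta=O(1)$, and taking logarithms gives
$$\frac{\tau\ln(1/\alpha)}{2h}\ge\ln g-O(\ln\ln g).$$
For larger $\tau$ this inequality holds trivially. ∎

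### E. Cost Bounds (Proof of Theorem 4)

**Part (a).** For a safe schedule of length $h$ in mode $i$, let
$$M=\sum_{t<h}\Phi_t^\top(Q+K_t^\top RK_t)\Phi_t .$$
The state at the start of an epoch has covariance at least $I$, so the epoch costs at least $\operatorname{tr}M$. Repeating the schedule forever is a feasible noise-free control. Hence $P^{(i)}\preceq\sum_{j\ge0}(\Phi_h^j)^\top M\Phi_h^j$, and $J_i\le\operatorname{tr}M/(1-\alpha)$. It follows that
$$\mathcal C_0(\mathcal I)\ge(1-\alpha)\sum_kJ_{i_k}.\tag{12}$$

For the DARE closed loop $L$ of any mode, (5) gives $\sum_{t\ge0}\|L^t\|^2\le q$. Every term before the first safe duration $\tau$ exceeds $\alpha$, so $\tau\le q/\alpha$.

Under the stated policy, the covariances at the switches satisfy $\|\Sigma_{k+1}\|\le\alpha\|\Sigma_k\|+q$ and $\Sigma_0=I$. Thus $\|\Sigma_k\|\le q/(1-\alpha)$. By (5), epoch $k$ costs at most
$$\operatorname{tr}(P^{(i_k)}\Sigma_k)+\tau J_{i_k}\le\frac{q}{\alpha(1-\alpha)}J_{i_k}.$$
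Summing and using (12) proves (a).

**Part (b).** Subscripts now denote coordinates. Apart from noise, the modes are
$$\text{mode 1: }\ x^+=\big(0,\ gx_1,\ u,\ g(x_2+x_3)\big),\qquad \text{mode 2: }\ x^+=(0,\ 0,\ 0,\ gx_3).$$
The feedback $u=-gx_1$ shows that $J_1\le4+5g^2$, and $J_2=4+g^2$. Hence $g^2\le q\le6g^2$.

In mode 1, apply $u=-gx_1$ and then $u=0$. In mode 2, wait two steps. Both schedules have $\Phi_2=0$, and all their closed-loop matrices are nilpotent. The covariances at the ends of the two epochs are
$$\operatorname{diag}(1,\,1+g^2,\,1,\,1+2g^2)\qquad\text{and}\qquad\operatorname{diag}(1,\,1,\,1,\,1+g^2).$$
The four steps of a cycle cost at most $4+2g^2$, $4+4g^2$, $4+3g^2$ and $4+g^2$. Their sum is at most $14g^2$, so $\mathcal C_0(\mathcal I)\le7g^2n$.

Now consider a safe fixed-gain policy. In both modes $\|A+BK\|\ge g>1$ for every $K$, so every epoch lasts at least two steps. Condition on the start of a mode-1 epoch, including its pair $(K,\tau)$. Write $L=A+BK$ and $k=Ke_1$, and let $\xi$ be the state at the end of the epoch. The noise entering during the epoch gives
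$$\mathbb E\xi_j^2\ge\sum_{s<\tau}\|e_j^\top L^s\|^2,\qquad\text{where}\quad e_3^\top Le_1=k,\quad e_4^\top L^2e_1=g(g+k).$$
Thus $\mathbb E\xi_3^2\ge k^2$. If $\tau\ge3$, then also $\mathbb E\xi_4^2\ge g^2(g+k)^2$. If $\tau=2$, safety gives $g^2(g+k)^2\le\alpha<1\le\mathbb E\xi_4^2$, so the same bound holds.

The state $\xi$ and its successor in mode 2 therefore cost at least
$$\mathbb E\xi_4^2+g^2\,\mathbb E\xi_3^2\ \ge\ g^2\big((g+k)^2+k^2\big)\ \ge\ g^4/2 .$$
Summing over the $n/2$ cycles gives $g^4n/4$. The ratio to $\mathcal C_0(\mathcal I)$ is at least $g^2/28\ge q/168$.

Finally, suppose each pair is safe only with probability $1-\delta$. Apply the conditional bound on the event that the mode-1 pair is safe. In every cycle but the last, $\xi$ and its successor are charged whatever the length of the mode-2 epoch, and no time step is counted twice. This gives $(1-\delta)g^4(n-2)/4$. ∎
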